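# The Least Diameter of Laplacian Controllable Trees and Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the diameter of a graph with few edges can be if its Laplacian dynamics is to be controllable. Among $k$-vertex trees of maximum degree at most $\Delta\ge3$ that are controllable with $p\le k$ inputs, the least diameter is $2\log_{\Delta-1}k+2\log^*\min\{\Delta,k/p\}+O(1)$, where $\log^*$ is the iterated logarithm. Among connected $k$-vertex graphs that are controllable with $p$ inputs and have at most $k-1+c$ edges, with no degree constraint, it is $2\log^*(k/(p+c))+O(1)$. The error terms are bounded by absolute constants. The lower bounds allow arbitrary real control matrices, while the constructions connect each input to one vertex. For one input and large $k$, the trees can be controlled from every vertex. Hsu reduced the sum of the maximum degree and the diameter of a single-input controllable graph to about $k/2$ by connecting two antiregular graphs. We show that the minimum of this sum over single-input controllable trees is $(2+o(1))\ln k/\ln\ln k$, and that it exceeds the minimum over all trees by $2\log^*k+O(1)$. The constructions are probabilistic and their constants are large.

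## I. Introduction

In a consensus network, each agent adjusts its state using only the states of its neighbors. Whether a few external signals can steer the whole network depends on the eigenvectors of the graph Laplacian. A symmetry of the graph that fixes the controlled vertices destroys controllability [1], but the absence of symmetry does not guarantee it. This makes controllable networks hard to design, particularly when the number of links, the load on each agent and the distance between agents must all be small. The usual efficient topologies, such as stars and complete trees, are highly symmetric.

The antiregular graphs are the only connected threshold graphs that one input can control [2], [3]. Hsu [3] determined the number of controllers for every connected threshold graph under general, binary and terminal control matrices. Continuing the study of edge constraints in [4], he also proposed the sum of the maximum degree and the diameter as a design criterion. This sum is $k+1$ for both the path and the antiregular graph on $k$ vertices. He lowered it to about $k/2+4$ with a graph that has roughly $k^2/8$ edges.

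Other constructions give smaller sums. The chains of antiregular graphs of Hsu and Yang [5] reach order $\sqrt k$. Hudoba de Badyn and Mesbahi [6] showed that attaching a leaf to every vertex preserves controllability. Repeating their operation gives trees on $k=2^j$ vertices with maximum degree $j$ and diameter $2j-1$. The composite graphs of [7] generalize this operation, and iterating them with a fixed cell again gives a sum of order $\log k$. Controllability criteria for a given tree are studied in [8] and [9]. We are not aware of earlier controllable trees with one input and diameter $o(\log k)$, or with one input, bounded degree and diameter $O(\log k)$.

This paper makes two contributions. The first is the exact trade-off for trees, up to an additive constant. A $k$-vertex tree with maximum degree at most $\Delta\ge3$ that is controllable with $p\le k$ inputs has diameter at least
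$$2\log_{\Delta-1}k+2\log^*\min\{\Delta,k/p\}-13,$$
and this is attained up to an absolute constant. The first term is forced by the degree bound alone, so the second term is the cost of controllability. For one input, the optimal diameter is $2\log_2k+O(1)$ when $\Delta=3$, and $2\log^*k+O(1)$ when the degree is unrestricted. This also determines Hsu's sum for trees.

The second contribution replaces the degree bound by a bound on the number of edges. With at most $k-1+c$ edges and $p$ inputs, the least diameter is $2\log^*(k/(p+c))+O(1)$. Thus, up to the additive constant, an extra edge is worth as much as an extra input. For example, one input and $(1+\delta)k$ edges allow diameter $2\log^*(1/\delta)+O(1)$. Both formulas hold for all three kinds of control matrices considered in [3].

The lower bounds come from counting asymmetric trees. The main work is to show that accidental coincidences of eigenvalues cost only a constant more than symmetry does. We build random trees level by level and keep the values of their transfer functions spread out at all relevant points simultaneously. The tools are a concentration inequality of Kesten [10] and an incidence bound of Szemerédi–Trotter type [11].

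## II. Preliminaries

All graphs are simple, unweighted and connected. We write $|G|$ for the number of vertices of $G$, $\mathcal L_G$ for its Laplacian matrix, and $e_v$ for the standard basis vector of a vertex $v$. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Then $\log^*x$ is the least $j\ge0$ with $x\le\operatorname{tow}(j)$. Applying a fixed polynomial or a fixed number of exponentials to $x$ raises $\log^*x$ by at most a constant. Every $O(1)$ is bounded by an absolute constant.

The controlled Laplacian dynamics is
$$\dot x=-\mathcal L_Gx+Bu(t),\qquad B\in\mathbb R^{|G|\times p}.$$
We call $G$ *$p$-input controllable* if this system is controllable for some real $B$. We call $G$ *$p$-leader controllable* if it is controllable for some $B$ whose columns are at most $p$ vectors $e_v$. These vertices $v$ are the *leaders*, and such a $B$ is both binary and terminal in the sense of [3]. If $B=e_v$ works, then $G$ is *controllable from $v$*. We use the Popov–Belevitch–Hautus test.

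**Theorem II.1** ([12]). *The system is controllable if and only if no eigenvector $z$ of $\mathcal L_G$ satisfies $B^Tz=0$.*

In particular, every Laplacian eigenvalue of a $p$-input controllable graph has multiplicity at most $p$.

Let $T$ be a tree with root $r$. Its *height* is the largest distance from $r$, and $T_v$ is the subtree formed by $v$ and its descendants. We write $[T_1,\dots,T_d]$ for the tree obtained by joining a new root to the roots of $T_1,\dots,T_d$. Define
$$M_T=\mathcal L_T+e_re_r^T,\qquad g_T(x)=e_r^T(M_T-xI)^{-1}e_r\in\mathbb Q(x).$$
The set $\Pi(T)$ of poles of $g_T$ consists of the eigenvalues of $M_T$ that have an eigenvector nonzero at $r$. It is nonempty and has at most $|T|$ elements. We put $\Pi^*(T)=\bigcup_v\Pi(T_v)$. Since $M_T$ is a positive definite integer matrix, all poles lie in the set $\mathbb A$ of algebraic integers whose conjugates are all real and positive.

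Taking a Schur complement gives
$$g_{[T_1,\dots,T_d]}(x)=\frac1{d+1-x-\sum_{i=1}^d g_{T_i}(x)}. \tag{1}$$
All residues of all the functions $g_T$ have the same sign, so poles never cancel in the sum. Hence (1) holds at every real $x$, with values in $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, where a sum with an infinite term is $\infty$. In particular, the left side vanishes exactly at the poles of the $T_i$.

We call $T$ *coprime* if $\Pi(T_v)\cap\Pi(T_w)=\emptyset$ whenever $v\ne w$ have the same parent. A path rooted at an end is coprime. The first part of the next lemma is a form of a known criterion for trees (cf. [8]).

**Lemma II.2.** *Let $T=[T_1,\dots,T_d]$ be coprime, with root $r$.*

1. *For every real $t$, each eigenvector of $\mathcal L_T+te_re_r^T$ is nonzero at $r$. In particular, $T$ is controllable from $r$.*
2. *Let $(\lambda,z)$ be an eigenpair of $\mathcal L_T$ such that $z$ has a zero entry. Then $\lambda\in\bigcup_i\Pi^*(T_i)$, every $g_{T_i}(\lambda)$ is finite, and $\sum_ig_{T_i}(\lambda)=d-\lambda$.*

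*Proof.* Let $r_i$ be the root of $T_i$. For an eigenpair $(\lambda,z)$, the restriction $z^{(i)}$ of $z$ to $T_i$ satisfies $(M_{T_i}-\lambda I)z^{(i)}=z_re_{r_i}$.

We prove item 1 by induction on $|T|$. Suppose $z_r=0$. If $z^{(i)}\ne0$, then $z_{r_i}\ne0$ by induction, so $\lambda\in\Pi(T_i)$. This can happen for at most one $i$. The equation at $r$ reads $\sum_iz_{r_i}=0$, so it happens for none, and $z=0$.

In item 2 we have $z_r\ne0$. Thus $e_{r_i}$ lies in the range of the symmetric matrix $M_{T_i}-\lambda I$. It follows that $\lambda\notin\Pi(T_i)$ and $z_{r_i}=g_{T_i}(\lambda)z_r$. The equation at $r$ now gives the stated sum. Let $v$ be a zero of $z$ nearest to $r$. Its parent has a nonzero entry, so the equation at $v$ forces $z_w\ne0$ for some child $w$ of $v$. The restriction of $z$ to $T_w$ then shows that $\lambda\in\Pi(T_w)$. ∎

**Example II.1.** For the paths $P_1,\dots,P_4$ rooted at an end, (1) gives $g(1)=\infty,0,1,\infty$. So $[P_1,P_4]$ is not coprime, although it has no symmetry fixing its root. It is the six-vertex path rooted at its second vertex, and it has the Laplacian eigenvector $(1,0,-1,-1,0,1)^T$. Our constructions must avoid all coincidences of this kind.

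For a random variable $X$ with finitely many values, let $Q(X)=\max_z\Pr(X=z)$. Adding an independent real variable to a real $X$ does not increase $Q$. The next two lemmas are versions of known inequalities, and their proofs are in the Appendix. The first is a case of Kesten's inequality [10]. The second is a weighted incidence bound [11], of the kind applied to sums and convex functions in [13].

**Lemma II.3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $Y_1,\dots,Y_m$, $m\ge2$, be independent and identically distributed real variables with finitely many values. If $\kappa=\Pr(Y_1=Y_2)\le1/2$, then $Q(Y_1+\dots+Y_m)\le C_0\kappa/\sqrt m$.*

**Lemma II.4.** *Let $X,Y,X',Y'$ be independent variables with finitely many values in $\hat{\mathbb R}$, each taking every real value with probability at most $\eta\le1$. For real $t\ne0$, the probability that all four are real and $(X+Y)(X'+Y')=t$ is at most $16\eta^{4/3}$.*

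## III. Main Results

### A. Lower Bounds on the Diameter

A *branch* of a graph is an induced subtree that is joined to the rest of the graph by exactly one edge. It is rooted at its end of that edge.

**Lemma III.1.** *Let $G$ be a $p$-input controllable graph on $k$ vertices, and let $t\ge1$. Suppose $W$ is a nonempty vertex set such that every component of $G-W$ is a branch of height less than $t$. Then*
$$k\le(|W|+p)\operatorname{tow}(t+2).$$

*Proof.* Call a rooted tree *rigid* if no vertex has two isomorphic child subtrees. A rigid tree is determined by the set of its child subtrees. Hence there are $a=\operatorname{tow}(t-1)\ge t$ types of rigid trees of height less than $t$, and each has at most $a^t$ vertices.

Regard the root of each component of $G-W$ as a child of its neighbor in $W$. For a rigid type $R$, let $n(u,R)$ be the number of child subtrees of $u$ of type $R$. Distinct copies of $R$ are disjoint. Fix an eigenvector of $M_R$, and place multiples of it on the copies of $R$ below $u$, with coefficients summing to zero. This gives an eigenvector of $\mathcal L_G$ whose eigenvalue does not depend on $u$. Therefore
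$$\sum_u\max\{n(u,R)-1,0\}\le p\quad\text{for each }R. \tag{2}$$

Let $W'$ consist of $W$ and all $v\notin W$ for which $T_v$ is not rigid. Every such $T_v$ contains a vertex with two isomorphic rigid child subtrees. By (2) there are at most $pa$ vertices of that kind, and each lies in at most $t$ subtrees $T_v$. So $|W'|\le|W|+pta$.

The components of $G-W'$ are rigid, and by (2) there are at most $(|W'|+p)a$ of them. Hence
$$k\le2(|W'|+p)a^{t+1}\le4a^{a+3}(|W|+p).$$
Finally, $4a^{a+3}\le2^{2^{2^a}}=\operatorname{tow}(t+2)$. ∎

**Theorem III.2.** *Let $G$ be a $p$-input controllable graph with $k\ge2$ vertices and diameter $D$.*

1. *If $G$ is a tree with maximum degree at most $\Delta$, where $\Delta\ge3$, then*
$$D\ge2\log_{\Delta-1}k+2\log^*\min\{\Delta,k/p\}-13.$$
2. *If $G$ has at most $k-1+c$ edges, where $c\ge0$, then*
$$D\ge2\log^*\frac{k}{p+c}-7.$$

*Proof.* For item 1, put $d=\Delta-1$ and $u=\min\{\Delta,k/p\}$. Root $G$ at a center, so that its height is $h=\lceil D/2\rceil$. A ball of radius $j$ has at most $3d^j$ vertices. Since $D\ge2h-1$, it suffices to prove
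$$h\ge\log_dk+\log^*u-6.$$
If $\log^*u\le4$, this follows from $k\le3d^h\le d^{h+2}$.

Otherwise let $t=\log^*u-4\ge1$. Then $\operatorname{tow}(t+2)<\log_2u\le u/4$. If $t>h$, Lemma III.1 with $W$ consisting of the root gives $k\le(1+p)u/4\le k/2$, which is impossible. So $t\le h$, and we take for $W$ the ball of radius $h-t$ about the root. The lemma gives
$$k\le(3d^{h-t}+p)\frac u4\le\frac34d^{h-t}\Delta+\frac k4.$$
Thus $k\le d^{h-t+2}$, as required.

For item 2, put $t=\lceil D/2\rceil$ and take a breadth-first spanning tree. Let $W_0$ consist of its root and the tree paths from the root to the at most $2c$ ends of the remaining edges. Then $|W_0|\le1+2cD$, and the components of $G-W_0$ are branches.

Form $W$ by adding all $v\notin W_0$ for which $T_v$ has height at least $t$. Two disjoint subtrees of this kind would contain vertices at distance more than $2t\ge D$. So the added vertices lie on one path from the root, and $|W|\le(2c+2)D$. Lemma III.1 gives
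$$\frac k{p+c}\le3D\operatorname{tow}(t+2)\le\operatorname{tow}(t+3).$$
The claim follows because $D\ge2t-1$. ∎

### B. Random Coprime Trees

For a finitely supported distribution $\mu$ on rooted trees, a sample $T$ from $\mu$, and $\lambda\in\mathbb A$, define
$$\rho_\mu(\lambda)=\max_{z\in\hat{\mathbb R}\setminus\{0\}}\Pr\big(g_T(\lambda)=z\big)+\Pr\big(g_T(\lambda)=0\big)^2.$$
The value $0$ is treated separately because the zeros of $g_T$ are inherited from the level below. Clearly $\Pr(\lambda\in\Pi(T))\le\rho_\mu(\lambda)$ and $Q(g_T(\lambda))\le\sqrt{\rho_\mu(\lambda)}$.

Let $T_1,\dots,T_d$, $d\ge2$, be independent samples from $\mu$, and let $T=[T_1,\dots,T_d]$. Then
$$\Pr\big(g_T(\lambda)=z\big)\le2\rho_\mu(\lambda)\quad(z\ne0),\qquad\Pr\big(g_T(\lambda)=0\big)\le d\Pr\big(\lambda\in\Pi(T_1)\big). \tag{3}$$
For the first bound, condition on $T_3,\dots,T_d$. By (1), $g_{T_1}(\lambda)+g_{T_2}(\lambda)$ must then equal a prescribed real number. Either both terms are zero, or one of them takes a nonzero value determined by the other. The second bound is immediate from (1).

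Fix $\varepsilon=10^{-21}$. For a positive integer $b$, we call $\mu$ *$b$-diffuse* if the following two conditions hold.

- All trees in its support are coprime and have the same number $N\le b$ of vertices.
- There is a finite *exceptional set* $E\subset\mathbb A$, containing no pole of any tree in the support, such that
$$\rho_\mu(\lambda)\le b^{-100}\quad(\lambda\in\mathbb A\setminus E),\qquad\sum_{\lambda\in E}\rho_\mu(\lambda)\le\varepsilon.$$

Under such a distribution, any given number is a pole with probability at most $b^{-100}$. Below, $b_*$ is a sufficiently large absolute integer constant.

We need three lemmas. The first provides a starting distribution. The second increases $b$ exponentially at the cost of one level. The third lets the tree grow indefinitely with a fixed number of children per vertex.

**Lemma III.3.** *For every $b\ge b_*$ there is a $b$-diffuse distribution on trees in which every vertex has at most two children.*

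*Proof.* Given $m\ge1$ and a random rooted tree $R$, define a random *comb* as follows. Take a path $v_0,v_1,\dots,v_{3m+1}$ rooted at $v_{3m+1}$. A *tooth* is an independent copy of $R$ attached as a child subtree. Give a tooth to each of $v_0,v_3,\dots,v_{3m}$ and to $v_{3m+1}$. Independently for $j=1,\dots,m$, give a tooth to $v_{3j-2}$ only, to $v_{3j-1}$ only, or to both, each with probability $1/3$. Let $z_i$ be the value at $\lambda$ of the function $g$ of the subtree rooted at $v_i$.

*Claim.* There is an absolute constant $\gamma<1$ such that $Q(z_{3m+1})\le\gamma^m$ whenever $a=1-g_R(\lambda)$ is a nonrandom real number with $|a|\ge1$.

To prove the claim, define bijections of $\hat{\mathbb R}$ by
$$\sigma(z)=\frac1{2-\lambda+a-z},\qquad U(z)=z+a,\qquad V(z)=\frac{z}{1-az}.$$
By (1), $z_i=\sigma(z_{i-1})$ if $v_i$ has a tooth. If it has none, the map is $\sigma U=V\sigma$. So $z_{3j}$ is the image of $z_{3j-3}$ under $\sigma^2W\sigma$, where $W$ is uniform in $\{\mathrm{id},U,V\}$. View the law of $z_{3j}$ as a vector in $\ell^2(\hat{\mathbb R})$, on which bijections act unitarily. Since $z_0$ is not random, it suffices to show that $(\mathrm{id}+U+V)/3$ has norm at most $\gamma$.

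We use the classical ping-pong argument. Let $S=[-1,1]$ and $S'=\{z:|z|\ge1\}\cup\{\infty\}$. The sets $U^{3j}S$, $j\ge0$, are pairwise disjoint. So are the sets $V^{3j}S'$, because $V$ is a translation by $-a$ in the coordinate $1/z$.

A unit vector $f$ has at least half of its squared norm on $S$ or on $S'$. Suppose it is $S$; the other case is the same with $V$. For some $j\le7$, the set $U^{3j}S$ carries at most $1/8$ of the squared norm of $f$. Therefore
$$21\|Uf-f\|\ge\|U^{3j}f-f\|\ge\frac1{\sqrt2}-\frac1{\sqrt8},$$
so $\|Uf-f\|\ge1/60$. By the parallelogram law, the claim holds with $\gamma=(1+\sqrt{4-60^{-2}})/3$.

We apply the comb construction twice. First let $R$ be a single vertex, and call the resulting comb $K$. Here $a=\lambda/(\lambda-1)$, so the claim applies for $\lambda>1$. Every $\lambda\in\mathbb A\setminus\{1\}$ has a conjugate greater than $1$, since the product of its conjugates is a positive integer. Also, $Q(g_K(\lambda))$ is unchanged by conjugation, since $g_K\in\mathbb Q(x)$. Thus
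$$Q(g_K(\lambda))\le\gamma^m\qquad(\lambda\in\mathbb A\setminus\{1\}). \tag{4}$$
The only pole of a tooth is $1$. No two consecutive path vertices lack teeth, so at $\lambda=1$ we have $z_i=0$ if $v_i$ has a tooth and $z_i=1$ otherwise. Hence $K$ is always coprime and $g_K(1)=0$.

Next let $R=K$, and call the resulting comb $K'$. It has at most $(3m+2)(6m+5)\le55m^2$ vertices. At $\lambda=1$ the claim applies with $a=1$. For $\lambda\ne1$, condition on everything except the tooth at $v_i$, where $i\in\{3m,3m+1\}$. Then (4) gives $\Pr(z_i=z)\le\gamma^m$ for every $z\ne0$. Moreover, $z_{3m+1}=0$ requires $z_{3m}=\infty$ or a pole of the last tooth. So $Q(g_{K'}(\lambda))\le2\gamma^m$ for all $\lambda\in\mathbb A$.

Each tooth of $K'$ is independent of its sibling subtree, and has any given pole with probability at most $\gamma^m$. So $K'$ fails to be coprime with probability at most $(3m+2)55m^2\gamma^m$, which is less than $1/2$ for large $m$. Condition on being coprime, and then on the most likely number of vertices. The resulting distribution has $\rho\le440m^2\gamma^m$ everywhere. With $m=\lfloor\sqrt{b/55}\rfloor$ and $E=\emptyset$, it is $b$-diffuse for large $b$. ∎

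**Lemma III.4.** *Let $b\ge b_*$ and let $\mu$ be $b$-diffuse. There is a distribution on trees $[T_1,\dots,T_{b^7}]$, with all $T_i$ in the support of $\mu$, that is $b'$-diffuse for every integer $b'$ with $b^9\le b'\le2^{b/100}$.*

*Proof.* Put $n=b^7$. Let $\nu$ be the law of $T=[T_1,\dots,T_n]$ for independent samples $T_i$ from $\mu$. For $\lambda\in\mathbb A$, let $X_i=g_{T_i}(\lambda)$ if this is finite and $X_i=0$ otherwise. Divide the $X_i$ into $b^6$ blocks of size $b$. Let $\kappa(\lambda)$ be the probability that the first two blocks have equal sums. Then
$$\kappa(\lambda)\le Q(X_1)\le2\sqrt{\rho_\mu(\lambda)}\le\tfrac12.$$
If $g_T(\lambda)$ has a prescribed nonzero value, then $\sum_iX_i$ has a prescribed value. By Lemma II.3,
$$\Pr\big(g_T(\lambda)=z\big)\le C_0b^{-3}\kappa(\lambda)\qquad(z\ne0). \tag{5}$$

We now bound $\kappa$ at all points simultaneously. Consider the random rational function
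$$F=\sum_{i=1}^bg_{T_i}-\sum_{i=b+1}^{2b}g_{T_i}.$$
If $F\equiv0$, then each of $T_{b+1},\dots,T_{2b}$ has a pole among the at most $b^2$ poles of $T_1,\dots,T_b$. Hence
$$\Pr(F\equiv0)\le(b^2\cdot b^{-100})^b=:\tau.$$
If $F\not\equiv0$, the two block sums can agree only at a pole of one of these $2b$ trees or at a zero of $F$. There are at most $4b^2$ such points. Consequently
$$\kappa(\lambda)\le\tau+\kappa_1(\lambda),\qquad\sum_{\lambda\in\mathbb A}\kappa_1(\lambda)\le4b^2,$$
where $\kappa_1(\lambda)$ is the probability that $F\not\equiv0$ and the block sums agree at $\lambda$.

Let $\zeta(\lambda)=\Pr(g_T(\lambda)=0)$. By (3), $\zeta\le b^{-93}$. Also $\sum_\lambda\zeta(\lambda)\le b^8$, since $g_T$ has at most $b^8$ zeros. Put $w=C_0b^{-3}\kappa_1+\zeta^2$. Together with (5), these estimates give, for large $b$,
$$\rho_\nu(\lambda)\le\tau+w(\lambda),\qquad\sum_{\lambda\in\mathbb A}w(\lambda)\le5C_0/b.$$
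The set $E'=\{\lambda:w(\lambda)>\tau\}$ is finite. We have $\rho_\nu\le2\tau$ outside $E'$, and $\sum_{E'}\rho_\nu\le10C_0/b$.

Condition on $T$ being coprime and having no pole in $E'$. This fails with probability at most $n^2b\cdot b^{-100}+10C_0/b\le1/2$, so conditioning multiplies $\rho$ by at most $4$. For large $b$ we have $8\tau\le2^{-b}$ and $40C_0/b\le\varepsilon$. Finally $|T|\le1+b^8\le b^9$, which proves the lemma. ∎

**Lemma III.5.** *Let $d\ge2$ and $b\ge d^{30}$, and let $\mu_0$ be $b$-diffuse with exceptional set $E$. For $i=0,\dots,3$, let $\mu_{i+1}$ be the law of $[T_1,\dots,T_d]$ for independent samples from $\mu_i$, conditioned on being coprime and having no pole in $E$. These distributions are well defined, $\rho_{\mu_i}\le5^i\rho_{\mu_0}$ on $\mathbb A$, and $\mu_4$ is $(2d)^4b$-diffuse.*

*Proof.* Write $\rho_i=\rho_{\mu_i}$. All the trees involved have at most $(2d)^4b\le b^2$ vertices. Suppose $\rho_i\le5^i\rho_0$ for some $i\le3$. By (3), the condition defining $\mu_{i+1}$ fails with probability at most
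$$d^2b^2\cdot125b^{-100}+250\varepsilon\le\tfrac12.$$
So conditioning at most doubles each probability. Under $\mu_{i+1}$, a nonzero value of $g(\lambda)$ therefore has probability at most $4\rho_i(\lambda)$. The value zero has probability at most $2d\rho_i(\lambda)$ if $\lambda\notin E$, and cannot occur if $\lambda\in E$. Since $4d^2\rho_i\le1$ outside $E$, we get $\rho_{i+1}\le5\rho_i$.

Fix $\lambda\in\mathbb A$. Put $d_\lambda=1$ if $\lambda\in E$ and $d_\lambda=d$ otherwise. We have shown that under each of $\mu_1,\dots,\mu_4$, every value of $g(\lambda)$ has probability at most
$$\eta=500d_\lambda\rho_0(\lambda)\le1.$$
We improve this bound in three steps.

*Step 1.* Let $Z,Z'$ be independent values of $g(\lambda)$ under $\mu_2$, and let $s\ne0$ be real. We claim that
$$\Pr(Z+Z'=s)\le66\eta^{4/3}. \tag{6}$$
The cases $Z=0$ and $Z'=0$ contribute at most $2\eta^2$. For the other cases, remove the conditioning in the definition of $\mu_2$ from both trees, at the cost of a factor $4$. By (1), we can write $Z=1/(X+Y)$, where
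$$X=-g_{T_1}(\lambda),\qquad Y=d+1-\lambda-\sum_{j\ge2}g_{T_j}(\lambda),$$
and similarly $Z'=1/(X'+Y')$. These four variables are independent, and each takes any real value with probability at most $\eta$. When $Z$ and $Z'$ are nonzero, all four are real and $Z+Z'=s$ implies
$$(X+Y-1/s)(X'+Y'-1/s)=1/s^2.$$
Lemma II.4 now gives (6).

*Step 2.* Consider a sum of $d$ independent values under $\mu_2$. Write it as $Z+Z'+Z''$, where $Z''=0$ if $d=2$. For real $s\ne0$, the sum equals $s$ with probability at most
$$66\eta^{4/3}+\Pr(Z+Z'=0)\Pr(Z''=s)\le67\eta^{4/3}.$$
So under $\mu_3$, every value of $g(\lambda)$ other than $0$ and $1/(d+1-\lambda)$ has probability at most $134\eta^{4/3}$.

*Step 3.* Suppose two independent values under $\mu_3$ have a prescribed real sum. Either both are among these two special values, or one of them is a non-special value determined by the other. The probability is thus at most $4\eta^2+268\eta^{4/3}$. Conditioning on the other $d-2$ children shows that every nonzero value under $\mu_4$ has probability at most $544\eta^{4/3}$. Hence
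$$\rho_4(\lambda)\le545\eta^{4/3}\le10^7\big(d_\lambda\rho_0(\lambda)\big)^{4/3}.$$

Summing over $E$ gives at most $10^7\varepsilon^{4/3}=\varepsilon$. Outside $E$ we have
$$\rho_4\le10^7d^{4/3}b^{-400/3}\le\big((2d)^4b\big)^{-100},$$
because $10^7d^{4/3}(2d)^{400}\le10^7d^{802}\le b^{33}$. ∎

We now combine the lemmas and adjust the number of vertices.

**Theorem III.6.** *Let $d\ge2$ and $n\ge1$. There is a coprime tree with $n$ vertices and at most $d$ children per vertex whose height is at most*
$$\log_dn+\log^*\min\{d,n\}+O(1). \tag{7}$$
*If $n$ exceeds an absolute constant, there is also an $n$-vertex rooted tree of maximum degree at most $d+1$ and height at most (7) that is controllable from every vertex.*

*Proof.* The case $n=1$ is trivial. If $d>n\ge2$, we may replace $d$ by $n$. So it suffices to prove the bound with $\log^*d$.

*A sequence of distributions.* Let $\ell(y)=\lceil100\log_2y\rceil$. Starting from $\max\{d^{30},b_*\}$, apply $\ell$ repeatedly and keep the terms that are at least $b_*$. List them in increasing order as $b_0<\dots<b_J$. Then $b_0<2^{b_*}$. Since $\ell(y)/200\le\log_2(y/200)$ for large $y$, we have $J\le\log^*d+O(1)$. For $j<J$, and with $b_*$ large enough,
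$$b_j^{210}\le b_{j+1}\le2^{b_j/100},\qquad b_j^7\le b_{j+1}^{1/30}\le d.$$

Lemma III.3 gives a $b_0$-diffuse distribution $\mu_0$. Lemma III.4 then gives $b_j$-diffuse distributions $\mu_j$ for $j\le J$. Applying Lemma III.5 repeatedly continues the sequence for all $j>J$. Let $N_j$ be the number of vertices of the trees of $\mu_j$. These trees are coprime, have at most $d$ children per vertex, and have height at most $N_0+j$. Also
$$N_{j+1}=1+d_jN_j,\qquad2\le d_j\le d,\qquad d_j=d\ \text{ for }j\ge J.$$
In particular, $N_j\ge d^{j-J}$.

For every $j$ there is a finite set $E_j$ such that
$$\rho_{\mu_j}\le N_{j+1}^{-10}\ \text{ outside }E_j,\qquad\sum_{\lambda\in E_j}\rho_{\mu_j}(\lambda)\le\frac1{100}. \tag{8}$$
For $j<J$ this holds because $N_{j+1}\le b_j^9$. Within an application of Lemma III.5 with parameter $b$, it holds because $N_{j+1}\le b^2$ and $\rho_{\mu_j}$ is at most $125$ times the initial $\rho$. By (8), every finite $S\subset\mathbb A$ satisfies
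$$\sum_{\lambda\in S}\rho_{\mu_j}(\lambda)\le|S|N_{j+1}^{-10}+\frac1{100}. \tag{9}$$

*Every number of vertices.* We show by induction on $j$ that each $n\le N_j$ is the order of a coprime tree with at most $d$ children per vertex and height at most $N_0+j$. For $j=0$, take a path.

For $n\le N_{j+1}$, write $n-1=aN_j+s$ with $0\le s<N_j$. Either $a<d_j$, or $a=d_j$ and $s=0$. If $s>0$, start with a coprime tree on $s$ vertices given by induction. Then choose $a$ trees from the support of $\mu_j$ one at a time, each avoiding the poles of those already chosen. There are fewer than $N_{j+1}$ poles to avoid, so (9) shows that this is possible. Join all these trees to a new root.

Taking $j=J+\lceil\log_dn\rceil$ proves the first assertion.

*Control from every vertex.* Let $n\ge2N_0+2$, and choose $j$ with $2N_j+2\le n\le2N_{j+1}+1$. Fix a tree $T_0$ on $n-1-2N_j$ vertices as just constructed. Let $T_1,T_2$ be independent samples from $\mu_j$, and put $T=[T_0,T_1,T_2]$. Its degrees are at most $d+1$. Its height satisfies (7), since $j\le J+\log_dn$. Write $g_i=g_{T_i}$, and consider the equation
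$$g_0(\lambda)+g_1(\lambda)+g_2(\lambda)=3-\lambda. \tag{10}$$
We exclude the following events:

1. two of $T_0,T_1,T_2$ share a pole;
2. (10) holds with $g_1(\lambda)\ne0$ for some $\lambda\in\Pi^*(T_0)\cup\Pi^*(T_2)$;
3. (10) holds with $g_2(\lambda)\ne0$ for some $\lambda\in\Pi^*(T_0)\cup\Pi^*(T_1)$;
4. $g_1$ and $g_2$ have a common zero.

Put $N=N_{j+1}\ge3$, so that $n\le3N$. For each of the three pairs in event 1, and for events 2 and 3, condition on all but one random tree and apply (9) with $|S|\le n^2$. Each of these five probabilities is at most $9N^{-8}+1/100$.

By (8), a common zero in $E_j$ has probability at most $1/100$. Each of the fewer than $N$ zeros of $g_1$ outside $E_j$ is a zero of $g_2$ with probability at most $N^{-5}$. So event 4 has probability at most $N^{-4}+1/100$. The total is less than $1$, and we fix an outcome in which none of the events occurs.

Then $T$ is coprime. Suppose a Laplacian eigenvector of $T$ has a zero entry. By Lemma II.2, its eigenvalue $\lambda$ satisfies (10) and lies in some $\Pi^*(T_i)$. If $g_1(\lambda)$ and $g_2(\lambda)$ are both nonzero, event 2 or 3 occurs. If both vanish, event 4 occurs. If only $g_1(\lambda)$ vanishes, then $\lambda\in\Pi^*(T_1)$ by (1), and event 3 occurs. The last case is symmetric. So no eigenvector has a zero entry. ∎

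### C. Design of Controllable Graphs with Least Diameter

We first attain the lower bound for trees.

**Theorem III.7.** *Let $k\ge2$, $\Delta\ge3$ and $1\le p\le k$. The least diameter of a $p$-input controllable $k$-vertex tree with maximum degree at most $\Delta$ is*
$$2\log_{\Delta-1}k+2\log^*\min\{\Delta,k/p\}+O(1).$$
*The same formula holds for $p$-leader controllable trees. If $p=1$ and $k$ exceeds an absolute constant, it also holds for trees that are controllable from every vertex.*

*Proof.* The lower bound is Theorem III.2, and the last assertion follows from Theorem III.6 with $d=\Delta-1$. It remains to construct a $p$-leader controllable tree.

Let $H$ be the first $p$ vertices of the infinite $d$-ary tree in breadth-first order. It has height at most $\lceil\log_dp\rceil$, and at least $p/2$ of its vertices have no children. Make each childless vertex the root of a coprime tree from Theorem III.6. Choose the orders of these trees as equal as possible, subject to a total of $k$ vertices. Each order is then at most $2k/p$, so the whole tree has height at most
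$$\log_dp+\log_d(2k/p)+\log^*\min\{d,2k/p\}+O(1).$$
This gives the required diameter. Take all vertices of $H$ as leaders. An eigenvector that vanishes on $H$ vanishes on each attached tree by Lemma II.2, so the system is controllable. ∎

We next allow cycles. The construction is a composite graph in the sense of [7], with one cell changed to obtain exactly $k$ vertices.

**Theorem III.8.** *Let $k\ge2$, $1\le p\le k$ and $c\ge0$ be integers. The least diameter of a $p$-input controllable graph with $k$ vertices and at most $k-1+c$ edges is*
$$2\log^*\frac k{p+c}+O(1).$$
*The same formula holds for $p$-leader controllable graphs.*

*Proof.* The lower bound is Theorem III.2. If $c\le p$, Theorem III.7 with $\Delta=k+1$ gives the upper bound.

Suppose $c>p$. Put $n=\lceil k/c\rceil$ and write $k=mn+n'$ with $1\le n'\le n$, so that $m\le c$. It suffices to achieve diameter $2\log^*n+O(1)$ with one leader. If $m\le(n+5)^n$, then $\log^*k\le\log^*n+O(1)$, and a tree from Theorem III.7 suffices. Assume therefore that $m>(n+5)^n$.

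By Theorem III.6, there are coprime trees $T$ and $T'$ of orders $n$ and $n'$ and height at most $\log^*n+O(1)$. Take a path $P=v_1\cdots v_m$, and join a vertex $v_0$ to all of its vertices. Make $v_0$ the root of $T'$, and make each $v_i$, $i\ge1$, the root of a copy of $T$. The resulting graph has $k$ vertices, $k-1+(m-1)$ edges, and diameter at most $2\log^*n+O(1)$. We show that it is controllable from $v_1$.

Let $\chi(x)=\det(xI-\mathcal L_T)$, and let $\omega(x)$ be the minor obtained by deleting the row and column of the root. Define $\tilde\chi$ and $\tilde\omega$ in the same way for $T'$. These are monic integer polynomials with roots in $[0,n]$. By Lemma II.2, the function $\omega/\chi=e_r^T(xI-\mathcal L_T)^{-1}e_r$ has $n$ poles, so $\chi$ and $\omega$ have no common root. The same holds for $\tilde\chi$ and $\tilde\omega$.

Suppose $(\lambda,z)$ is a Laplacian eigenpair of the graph with $z_{v_1}=0$. Put $u=(z_{v_1},\dots,z_{v_m})^T$ and $y=z_{v_0}$. By Lemma II.2, $u$ and $y$ are not both zero. The restriction of $z$ to the $i$th copy of $T$ satisfies $(\lambda I-\mathcal L_T)z^{(i)}=f_ie_r$, where $f=\mathcal L_Pu+u-y\mathbf1$. Multiply by the adjugate matrix, and do the same for $T'$. This gives
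$$\chi(\lambda)u=\omega(\lambda)(\mathcal L_Pu+u-y\mathbf1),\qquad\tilde\chi(\lambda)y=\tilde\omega(\lambda)(my-\mathbf1^Tu). \tag{11}$$

If $\omega(\lambda)=0$, then $u=0$ and $y\ne0$. Hence $\tilde\chi(\lambda)=m\tilde\omega(\lambda)$, and all conjugates of $\lambda$ lie in $[0,n]$.

If $\omega(\lambda)\ne0$, put $\theta=\chi(\lambda)/\omega(\lambda)-1$. Then
$$(\mathcal L_P-\theta I)u=y\mathbf1,\qquad-\theta\mathbf1^Tu=my.$$
No eigenvector of $\mathcal L_P$ vanishes at $v_1$, so $y\ne0$ and hence $\theta\ne0$. The vector $u+(y/\theta)\mathbf1$ is nonzero and lies in the kernel of $\mathcal L_P-\theta I$. So $\theta$ is a nonzero Laplacian eigenvalue of a path, and all its conjugates lie in $(0,4)$. The second equation in (11) becomes
$$\tilde\chi(\lambda)=m(1+1/\theta)\,\tilde\omega(\lambda).$$
Moreover, $\lambda$ is a root of $\chi-(\theta+1)\omega$, which is the characteristic polynomial of $\mathcal L_T+(\theta+1)e_re_r^T$. Conjugating $\lambda$ and $\theta\in\mathbb Q(\lambda)$ together shows that all conjugates of $\lambda$ lie in $[0,n+5]$.

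In both cases $\tilde\omega(\lambda)\ne0$, since $\tilde\chi$ and $\tilde\omega$ have no common root. In both cases, also, every conjugate $\lambda'$ of $\lambda$ satisfies
$$m|\tilde\omega(\lambda')|\le|\tilde\chi(\lambda')|\le(n+5)^n<m.$$
Thus $\tilde\omega(\lambda)$ is a nonzero algebraic integer whose conjugates all have modulus less than $1$. This is impossible. ∎

Finally we return to the design criterion of [3].

**Corollary III.9.** *Let $s(k)$ be the minimum of the maximum degree plus the diameter over all $k$-vertex trees. Let $s_1(k)$ be the minimum over those that are single-input controllable. As $k\to\infty$,*
$$s_1(k)=s(k)+2\log^*k+O(1)=(2+o(1))\frac{\ln k}{\ln\ln k}.$$

*Proof.* Paths can be ignored for large $k$. Let $\phi(\Delta)=\Delta+2\log_{\Delta-1}k$, and let $\phi_*$ be its minimum over integers $\Delta\ge3$. The ball bound in the proof of Theorem III.2 and the breadth-first trees in the proof of Theorem III.7 give $s(k)=\phi_*+O(1)$.

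Taking $\Delta=\lceil\ln k/(\ln\ln k)^2\rceil$ gives $\phi_*\le(2+o(1))\ln k/\ln\ln k$. The matching lower bound follows by considering $\Delta\le\ln k$ and $\Delta>\ln k$ separately.

By Theorem III.7,
$$s_1(k)=\min_{\Delta\ge3}\big(\phi(\Delta)+2\log^*\min\{\Delta,k\}\big)+O(1).$$
If $\Delta\le(\ln k)^{1/3}$, then $\phi(\Delta)\ge6\ln k/\ln\ln k$, so these values do not attain the minimum for large $k$. For all larger $\Delta$ we have $\log^*\min\{\Delta,k\}=\log^*k+O(1)$. ∎

**Remark III.1.** The ball bound $k\le3(\Delta-1)^D$ holds for every connected graph with maximum degree $\Delta\ge3$ and diameter $D$. It gives $\Delta+D\ge(1-o(1))\ln k/\ln\ln k$. So the trees of Corollary III.9 are within a factor $2+o(1)$ of the best connected graph, controllable or not, while using the fewest possible edges.

## IV. Conclusion

We have determined, up to an absolute additive constant, the least diameter of a Laplacian controllable tree with given order, degree bound and number of inputs. We have done the same for graphs with given order, edge budget and number of inputs. In both problems the cost of controllability is an iterated logarithm, and inputs attached to single vertices do as well as arbitrary real control matrices.

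The constructions prove existence only, and their constants are far too large for networks of practical size. Explicit trees with small constants would therefore be of interest. The graphs of Theorem III.8 may have a vertex of large degree, and we have not determined the trade-off when a degree bound and a positive budget of extra edges are imposed together.

## Appendix: Proofs of Lemmas II.3 and II.4

*Proof of Lemma II.3.* We follow the level-set method of Halász [14]. The values of $Y_1$ generate a group isomorphic to $\mathbb Z^r$, so we may regard the $Y_i$ as $\mathbb Z^r$-valued. On the torus $(\mathbb R/2\pi\mathbb Z)^r$, with normalized measure $|\cdot|$, put
$$\psi(\theta)=\big|\mathbb E\,e^{i\langle\theta,Y_1\rangle}\big|^2=\mathbb E\cos\langle\theta,Y_1-Y_2\rangle.$$
Fourier inversion gives $\int\psi=\kappa$ and $Q(Y_1+\dots+Y_m)\le\int\psi^{m/2}$.

The function $f=\sqrt{1-\psi}$ is the $L^2$ norm of $\sqrt2\sin(\langle\theta,Y_1-Y_2\rangle/2)$, so $f(\theta+\theta')\le f(\theta)+f(\theta')$. Let $A_s=\{f\le s\}$. Since $\psi\ge3/4$ on $A_{1/2}$, we have $|A_{1/2}|\le4\kappa/3<1$.

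For $0<s\le1/2$, the sum of $\lfloor1/(2s)\rfloor\ge1/(4s)$ copies of $A_s$ lies in $A_{1/2}$. Macbeath's theorem [15] states that $|A+A'|\ge\min\{1,|A|+|A'|\}$ for nonempty compact subsets of a torus. Hence $|A_s\cap A_{1/2}|\le6\kappa s$ for all $s>0$. Using $\psi\le e^{-f^2}$ on $A_{1/2}$ and $\psi<3/4$ elsewhere, we obtain
$$\int\psi^{m/2}\le\int_0^\infty mse^{-ms^2/2}\cdot6\kappa s\,ds+\Big(\frac34\Big)^{m/2-1}\kappa\le\frac{C_0\kappa}{\sqrt m}.\qquad∎$$

*Proof of Lemma II.4.* We use the standard cell decomposition, which is elementary here because the points form a Cartesian product. Give each point $u=(x,x')\in\mathbb R^2$ the weight $\alpha(u)=\Pr(X=x,X'=x')$. Give each hyperbola
$$H=\{(x,x'):(x+y)(x'+y')=t\}$$
the weight $\beta(H)=\Pr(Y=y,Y'=y')$. All weights are at most $\eta^2$, and the probability to be bounded is $I=\sum_H\beta(H)\alpha(H)$.

Two distinct points lie on at most two of these hyperbolas. Indeed, subtracting their equations confines $(y,y')$ to a line, and a line meets a nondegenerate hyperbola at most twice.

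Put $\delta=\eta^{2/3}\ge\eta$. Divide each axis greedily into at most $2/\delta$ intervals, each of probability at most $2\delta$ under $X$ or $X'$, respectively. This divides the plane into cells $Z$ with $\alpha(Z)\le4\delta^2$. A hyperbola consists of two monotone arcs, so it meets at most $8/\delta$ cells. By the Cauchy–Schwarz inequality,
$$I^2\le\frac8\delta\sum_H\beta(H)\sum_Z\alpha(H\cap Z)^2.$$
Expand the squares as sums over pairs of points. Equal points contribute at most $\eta^2I$. Distinct points contribute at most $2\eta^2\sum_Z\alpha(Z)^2\le8\eta^2\delta^2$. Hence $I^2\le8\eta^{4/3}I+64\eta^{8/3}$, which gives $I\le16\eta^{4/3}$. ∎
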